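# Polylogarithmic Upper and Lower Bounds on the Data Rate for Randomized Consensus under Oblivious Link-Selective Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ identical linear agents, each broadcasting one $R$-bit packet per step. A Denial-of-Service (DoS) attacker may jam a different set of bidirectional links at every step, provided that the surviving graph is connected outside outages of bounded average frequency and duration. An agent observes only its own links, and only after transmitting. For fixed exponentially unstable dynamics and fixed outage parameters, we bound the worst-case data rate for consensus above and below by powers of $\log N$. On every graph, randomized protocols achieve leader-follower consensus with $O(\log^3N)$ bits and leaderless average consensus with $O(\log^4N)$ bits. They succeed almost surely against every such attack that is independent of the agents' random choices. Conversely, on the complete graph every protocol needs $(\log N)^{1/3-o(1)}$ bits, even to follow a leader and even if the network is never disconnected. Hence no data rate determined by the agent dynamics alone is sufficient. Delay and memory are unrestricted throughout.

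## I. Introduction

Vehicle formations and sensor networks are coordinated over wireless channels, which carry finitely many bits and can be jammed. A designer therefore needs to know what data rate makes coordination resilient, and whether that rate remains adequate as agents are added.

For a single plant the answer is known. Stabilization requires a rate of at least the topological entropy $h$ of the plant, and any larger rate suffices [2]. De Persis and Tesi described DoS by its average frequency and duration [3], and the resulting trade-off with the data rate was derived in [4].

For networks without attacks, one bit per exchange suffices for integrators on any connected graph [5], and unstable agents were treated in [6]. Feng and Ishii [1] combined quantization with DoS. They gave sufficient data rates for leaderless and leader-follower consensus of general linear agents, and the zooming mechanism was later refined in [7], [8].

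An attack in [1] blocks all links at once. Every agent then knows the entire history of the network, and this keeps the encoders and decoders synchronized. A jammer that selects individual links removes this common knowledge. Such attacks were studied without rate constraints in [9], [10], and with sufficient bit-rate conditions in [11]. If the surviving graph is connected, every cut still carries $R$ bits per step. One might therefore expect $R>h$, or at least a rate independent of $N$, to be enough for following a leader.

We show that this expectation is false, but that the necessary growth is slow. For fixed dynamics and outage parameters, the contributions are as follows.

- We construct randomized protocols with $R=O(\log^3N)$ for leader-follower consensus and $R=O(\log^4N)$ for average consensus (Theorems 1 and 2). They use no prior knowledge of the graph. They require bidirectional links and an *oblivious* attacker, one that does not react to the agents' random choices.
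- We prove that if $h>0$, every protocol on the complete graph needs $R^3\log^2(2R)=\Omega(\log N)$ (Theorem 3). The bound allows arbitrary nonlinear and randomized coding. The attack that forces it changes links at every step but always leaves a spanning tree.

The closest earlier results concern the dynamic networks of Kuhn, Lynch and Oshman [12]. There, random linear network coding has order-optimal throughput when packets are long enough for coefficient headers to be neglected [13]. Similarly, the cut-set bound is attained in erasure networks when the destinations are told all erasure locations [14]. Neither assumption is harmless for a control loop that produces a few bits per step.

With headers counted, Haeupler and Karger [15] obtain a throughput of order $R^2/N$, even against adaptive attackers. For a fixed plant this means $R$ of order $\sqrt N$. To our knowledge, no subpolynomial rate was known for general graphs, even against oblivious attackers. The lower bounds in [16], [17] concern algorithms that only forward packets, whereas Theorem 3 holds for all codes.

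Two ideas carry the proofs. The first is a percolation lemma: a message reaches everybody if each agent repeats it $O(\log^3N)$ times, whatever the distribution of the connected graph. The second is that combining packets received by different agents puts information about the attack into the transmissions. In a hierarchical network this information accumulates from level to level.

Section II gives the framework. Sections III and IV construct the protocols, and Section V proves the lower bound. Section VI contains a numerical example and Section VII concludes. Three lemmas are proved in the Appendix.

**Notation.** Logarithms are to base 2, except for $\ln$. We write $H(\cdot)$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $x_+=\max\{x,0\}$. For a sequence $X$, we let $X^t=(X(1),\dots,X(t))$.

## II. Framework: multi-agent systems and link-selective DoS

### A. Communication graph

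The agents are the vertices $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a connected undirected graph $\mathcal G$. Step $k\ge1$ takes place at time $k\Delta$. The links that are not jammed at that step form an undirected spanning subgraph $\mathcal G(k)$.

As in [1], an agent sends the same packet to all its neighbors. At step $k$ it chooses $R\ge1$ bits without knowing $\mathcal G(k)$. It then receives the packets and labels of its neighbors in $\mathcal G(k)$. Since links are bidirectional, it also learns who received its packet, so no separate acknowledgments are needed.

### B. System description

Agent $i$ obeys
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad \|x_i(0)\|_\infty\le C_{x_0},\tag{1}$$
where $(A,B)$ is stabilizable and $C_{x_0}>0$ is known. Summing over the eigenvalues of $A$ with multiplicity, let
$$h=\sum_\lambda\log\max\{1,|\lambda|\}.$$

A *protocol* specifies the packets and inputs of each agent as measurable functions of its initial state, its earlier receptions and random bits. The objective is
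$$\lim_{k\to\infty}\|x_i(k)-A^kz\|=0,\qquad i\in\mathcal V.\tag{2}$$

In *leader-follower consensus*, agent 1 is the leader, $u_1\equiv0$, and $z=x_1(0)$. In *leaderless consensus*, $z=\frac1N\sum_ix_i(0)$. The leaderless controller of [1] tracks this trajectory because its inputs sum to zero. Without some such requirement, the agents could all stabilize themselves at the origin in silence.

### C. Time-constrained DoS

The attacker may disconnect the network only during a sequence of disjoint time intervals, called *outages*. Let $\nu(\tau,t)$ be the number of outages starting in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the total outage time in $[\tau,t]$. We impose the constraints of [3] on the outages.

**Assumption 1** (*DoS frequency*). For some $\eta\ge0$ and $\tau_D>0$, we have $\nu(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $t\ge\tau$.

**Assumption 2** (*DoS duration*). For some $\kappa\ge0$ and $T>1$, we have $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $t\ge\tau$.

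We assume throughout that $\delta:=1/T+\Delta/\tau_D<1$. A sequence $\{\mathcal G(k)\}$ is an *admissible attack* if $\mathcal G(k)$ is connected whenever $k\Delta$ lies outside the outages. A protocol *achieves consensus* if (2) holds with probability one for every fixed admissible attack and all initial states in (1).

**Remark 1.** The model of [1] is the case in which $\mathcal G(k)$ is empty during outages and equals $\mathcal G$ otherwise. Here the connected graph may change at every step. The attack may depend on the protocol and on the initial states, but not on the random bits.

Define
$$\beta=\frac\kappa\Delta+\eta+1,\qquad D=\Big\lceil\frac{N+\beta}{1-\delta}\Big\rceil,\qquad\Lambda=\log D.$$
For fixed DoS parameters, $\Lambda=\log N+O(1)$.

**Lemma 1.** Among any $L$ consecutive steps, at least $(1-\delta)L-\beta$ have a connected graph. If every agent holds one bit, all agents can learn the OR of these bits in $D$ steps.

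*Proof.* The window $[\tau,t]$ spanned by the steps meets at most $\nu(\tau,t)+1$ outages. An interval of length $l$ contains at most $l/\Delta+1$ steps. Hence at most $\delta L+\beta$ steps lie in outages.

For the second claim, let each agent send the OR of the bits it has seen. If some but not all agents have seen a 1, their number grows at every connected step. Any $D$ consecutive steps include at least $N$ connected ones. ∎

We call this operation *flooding*. It never fails, but it costs $D$ steps per bit.

## III. Leader-follower quantized consensus under DoS

### A. Control architecture

The agents process a sequence of *items*. In the leader-follower problem, an item is a $q$-bit integer held by the leader, which all agents must learn. In the leaderless problem, every agent holds a $q$-bit integer, and all must learn the sum.

A protocol has *throughput* $\gamma$ if at step $k$ the first $m(k)$ items are complete, all agents know $m(k)$, and $\liminf_k qm(k)/k\ge\gamma$ almost surely under every admissible attack.

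**Lemma 2.** A throughput $\gamma>h$ yields consensus.

*Proof.* Use a real Jordan basis of $A$, and let $\lambda_a$ be the eigenvalue associated with coordinate $a$. Map each coordinate of the initial states into $[0,1)$ by a common affine map, and cut its binary expansion into $q$-bit items. Since $\gamma>h$, the items can be allotted periodically so that each coordinate with $|\lambda_a|\ge1$ receives more than $\log|\lambda_a|$ digits per step.

Let $\hat z(k)$ be the resulting estimate of $z$, with the stable coordinates set to zero. Then $A^k(z-\hat z(k))\to0$ almost surely. Choose $F$ such that $A+BF$ is Schur stable, and let every controlled agent apply
$$u_i(k)=F\big(x_i(k)-A^k\hat z(k)\big).$$
The error $e_i(k)=x_i(k)-A^kz$ satisfies
$$e_i(k+1)=(A+BF)e_i(k)+BFA^k(z-\hat z(k)),$$
so it tends to zero. ∎

### B. Reduction to independent graphs

Let $p=(1-\delta)/2$, and let $\mu$ be a distribution on graphs on $\mathcal V$ that gives probability at least $p$ to connected graphs. We design the communication in the following auxiliary model.

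In one *cycle*, each agent sends a packet based on what it knew before the cycle. The packet of agent $i$ reaches the neighbors of $i$ in a graph drawn from $\mu$, independently for each sender and each cycle. Each receiver tosses a fair coin, and the sender learns the receivers and their coins. The law of each agent's neighbor set is known to all.

A *routine* processes one item in a fixed number $M$ of cycles, and any agent may raise an alarm. The routine is *reliable* if it has two properties:

- whatever graphs occur, all outputs are correct if there is no alarm;
- for every such $\mu$ and every item, an alarm has probability at most $1/4$.

The next lemma is proved in the Appendix.

**Lemma 3.** A reliable routine with $M\ge D$ cycles and packets of $R-1$ bits yields a protocol with data rate $R$ and throughput $q/(8M)$.

### C. Result for leader-follower consensus

Let every vertex draw $K$ independent graphs from $\mu$ and direct an arc to each of its neighbors in each of them. Call the resulting digraph $\vec G_K$. It describes the spread of a message that every recipient repeats $K$ times. Different vertices use different samples, so its connectivity does not follow directly from that of the sampled graphs.

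The following lemma, proved in the Appendix, is the main tool.

**Lemma 4.** Let $r=\lceil6\log(2N)\rceil$ and $K_0=\lceil6r\log(2N)/p\rceil$. For every integer $J\ge1$, the digraph $\vec G_{JK_0}$ is strongly connected with probability at least $1-2N2^{-J}$.

In the rest of this section and in Section IV, we set
$$\rho=100D^4,\qquad K=\lceil\log(2N\rho^2)\rceil K_0=O\Big(\frac{\Lambda^3}{1-\delta}\Big).\tag{3}$$
Then $\vec G_K$ fails to be strongly connected with probability at most $\rho^{-2}$.

**Theorem 1.** Consider the agents (1) under Assumptions 1 and 2 with $\delta<1$. There is an absolute constant $C_1$ such that, if
$$R\ge C_1\Big(\Lambda+\frac{h\Lambda^3}{1-\delta}\Big),$$
then a randomized protocol achieves leader-follower consensus almost surely under every fixed admissible attack. The protocol does not depend on $\mathcal G$.

*Proof.* An item consists of $N\rho$ labeled *tokens* of $s$ bits each. The routine has $2N$ frames of $2\rho K$ cycles.

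In each of the first $N$ frames, the leader sends $\rho$ new tokens, $K$ times each. In every frame, each follower sends, $K$ times each, the tokens that it first received in the preceding frame. An agent raises an alarm if more than $2\rho$ tokens are due in one frame, or if it lacks a token at the end. Without an alarm, all outputs are correct.

To bound the alarm probability, assign in advance $K$ independent graphs to every pair of an agent and a token, and use them when that agent sends that token. This gives the correct law, because each graph is used at most once and has no influence before it is used.

Consider first the process without the limit $2\rho$. Each token has its own independent copy of $\vec G_K$. A token released in frame $f$ is due at agent $i$ in frame $f+d_i$, where $d_i$ is the distance from 1 to $i$ in that copy. The law of $d_i$ is the same for all tokens. Hence the number of tokens due at a given agent in a given frame is a sum of independent indicators with mean at most $\rho$. By Chebyshev's inequality, it exceeds $2\rho$ with probability at most $1/\rho$.

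If the limit is never exceeded, the two processes coincide. If in addition all copies are strongly connected, every token reaches every agent. The alarm probability is thus at most
$$\frac{2N^2}\rho+\frac{N\rho}{\rho^2}\le\frac{3N^2}\rho<\frac14.\tag{4}$$

We have $q=N\rho s$ and $M=4N\rho K\ge D$. Lemma 3 gives throughput $s/(32K)$, which exceeds $h$ for $s=\lfloor32Kh\rfloor+1$. A packet holds one token, its label and one coin, so $R=s+O(\Lambda)$ suffices. Lemma 2 and (3) complete the proof. ∎

**Remark 2.** Lemma 4 is false for strongly connected digraphs. Take vertices $x,y,v_1,\dots,v_m$, with fixed arcs $y\to v_j\to x$ for all $j$, and add $x\to v_a\to y$ for one uniformly random $a$. Every sample is strongly connected. Yet $x$ reaches $y$ in $\vec G_K$ with probability at most $K^2/m$.

## IV. Leaderless consensus under DoS

Summation adds a difficulty. Each contribution must be counted exactly once, although a receiver cannot tell who else heard the same packet. We resolve this with orderings of the agents and a parity rule.

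### A. Orderings of the agents

For $S\subseteq\mathcal V$, let $\pi_i(S)$ be the probability under $\mu$ that $i$ has a neighbor in $S$. For an ordering $\omega$ of $\mathcal V$, let $\pi_i^\omega=\pi_i(S)$, where $S$ is the set of agents preceding $i$. Put
$$c=\lceil2+2K\ln(4NK)\rceil=O\Big(\frac{\Lambda^4}{1-\delta}\Big).$$

**Lemma 5.** There are at most $N$ orderings, each starting with agent 1, and weights $\theta_\omega\ge0$ summing to one, such that for all $i\ne1$,
$$\max_\omega\frac1{\pi_i^\omega}\le4NK,\qquad\sum_\omega\frac{\theta_\omega}{\pi_i^\omega}\le c.$$
They can be computed from the laws of the neighbor sets.

*Proof.* Draw $\vec G_K$ and start from $S=\{1\}$. As long as possible, append the agent with the smallest label that lies outside $S$ and has an arc into $S$. Let $S_i$ be the current set just before $i$ is appended. We claim that
$$\Pr\big(i\text{ is appended and }\pi_i(S_i)\le y\big)\le Ky.\tag{5}$$

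Run the same procedure with $i$ barred. It produces a chain of sets that is independent of the samples of $i$, and the original procedure follows this chain until $i$ is appended. The event in (5) requires $i$ to have an arc into the largest set of the chain with $\pi_i\le y$. This has probability at most $Ky$.

By Lemma 4 and (5), with probability at least $1/2$ all agents are appended and all $\pi_i(S_i)>1/(4NK)$. Conditioned on this event, the mean of $1/\pi_i(S_i)$ is at most
$$2\Big(1+\int_1^{4NK}\frac Ky\,dy\Big)\le c.$$
Carathéodory's theorem in $\mathbb R^{N-1}$ reduces the number of orderings to $N$. ∎

### B. Result for leaderless consensus

**Theorem 2.** Consider the agents (1) under Assumptions 1 and 2 with $\delta<1$. There is an absolute constant $C_2$ such that, if
$$R\ge C_2\Big(\Lambda+\frac{h\Lambda^4}{1-\delta}\Big),$$
then a randomized protocol achieves leaderless consensus almost surely under every fixed admissible attack. The protocol does not depend on $\mathcal G$.

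*Proof.* Let $w=\lceil\log N\rceil$ and $q=N\rho sw$. Each agent cuts its integer into words of $w$ bits and stores them in registers modulo $2^{2w}$. A sum of $N$ words fits in one register. A *token* is now a group of $s$ registers.

The tokens form $N$ batches of size $\rho$. In each batch, assign every token to an ordering from Lemma 5, with at most $\lceil\theta_\omega\rho\rceil$ tokens assigned to $\omega$.

*a) Clearing one digit.* The routine makes passes $d=0,\dots,2w-1$, starting from the least significant digit. To *clear* a token in pass $d$, agent $i\ne1$ sends the token's label and digit $d$ of each of its $s$ registers.

A receiver *accepts* if it precedes $i$ in the token's ordering and its coin shows 1. It then adds $2^d$ times these digits to its own registers. Agent $i$ knows the number $a$ of accepting receivers and subtracts $a2^d$ times the digits. It repeats this until $a$ is odd.

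Each attempt preserves the sums over all agents and leaves the lower digits unchanged. Digit $d$ of the sender is multiplied by $1-a$ modulo 2, so it vanishes when $a$ is odd. Each attempt succeeds with probability $\pi_i^\omega/2$.

*b) Scheduling.* A pass has $2N$ frames of $6c\rho$ cycles. If agent $i$ has position $j$ in $\omega$, it clears the $\omega$-tokens of batch $f$ in frame $f+N-j$. It raises an alarm if it cannot finish in time. Agents that precede $i$ clear these tokens in later frames, and $i$ accepts nothing from them. Hence, without an alarm, digit $d$ ends the pass equal to zero at all agents except agent 1.

In one frame, an agent handles at most one batch for each ordering. The number of cycles it needs is a sum of independent geometric variables, with mean at most
$$2\sum_\omega\frac{\theta_\omega\rho+1}{\pi_i^\omega}\le2c\rho+8N^2K\le3c\rho$$
and variance at most $8NK\cdot3c\rho$. Since $K\le c$, Chebyshev's inequality bounds the probability of exceeding $6c\rho$ by $3N/\rho$. A pass therefore raises an alarm with probability at most $6N^3/\rho$.

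*c) Distribution.* After the last pass, agent 1 holds all the sums of words. It distributes them by $2w$ runs of the routine of Theorem 1. By (4) and $w\le N$, the total alarm probability is at most $18N^4/\rho<1/4$.

The routine has length $M=2wN\rho(12c+4K)\le32wN\rho c$. Lemma 3 gives throughput at least $s/(256c)$. Take $s=\lfloor256ch\rfloor+1$ and $R=s+O(\Lambda)$, and apply Lemma 2. ∎

## V. Necessary data rate under link-selective DoS

Throughout this section $h>0$ and $\mathcal G$ is complete. Let $m\ge2$ be the least integer with $(6R+2\log m)/m\le h/4$, and put
$$\ell=\Big\lceil\frac{4\log(em)}h\Big\rceil,\qquad b=m(m+1).\tag{6}$$

### A. A hierarchical attack

A *cluster* of level 0 is a single agent. A cluster $C$ of level $d\ge1$ consists of $m+1$ agents $g_0,\dots,g_m$, called *hubs*, together with $b$ disjoint clusters of level $d-1$. These are its *children* $C_{j,a}$, where $1\le j\le m$ and $0\le a\le m$. A cluster of level $d$ has at most $(2b)^d$ agents.

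Each cluster of positive level carries the following random sequences, all mutually independent:

- a *selector* $\sigma_C(t)$, uniform over the children and redrawn at every step;
- *patterns* $\xi_{C,j}(t)$, $1\le j\le m$, uniform on $\{1,\dots,m\}$ and redrawn once per block of $\ell$ steps.

Each cluster has one *port* at each step. A single agent is its own port. Otherwise, the port of $C$ at step $t$ is the port of the child $\sigma_C(t)$. For every cluster $C$ of positive level and every $j$, the attacker leaves open the following links:

- from $g_0$ to the port of $C_{j,0}$;
- from the port of $C_{j,0}$ to the port of $C_{j,\xi_{C,j}(t)}$;
- from $g_j$ to the ports of $C_{j,1},\dots,C_{j,m}$.

Form one top cluster of level $d^*=\lfloor\log(N-1)/\log(2b)\rfloor$ from agents other than agent 1. Link its port and all unused agents to agent 1, and jam every remaining link. Each $\mathcal G(t)$ is a spanning tree, and every link leaving a cluster starts at its port.

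### B. Information produced inside a cluster

Suppose that a protocol achieves consensus under all these attacks. Let $x_1(0)=W$ be uniform on a small ball in the invariant subspace of $A$ for the eigenvalues with $|\lambda|>1$, independently of the attack. Set the other initial states to zero. By Fubini's theorem, we can fix the protocol's random bits so that (2) still holds almost surely. We consider steps $1,\dots,k$, with $k\to\infty$ through multiples of $\ell$.

Write $\sigma$ for the collection of all selectors. For a cluster $C$, define:

- $Z_C$, the patterns of $C$ and of all its descendants;
- $E_C$, the vector $W$ together with all other patterns;
- $O_C(t)$, the packet sent by the port of $C$ at step $t$;
- $X_C(t)$, the packets and labels that this port receives from outside $C$.

By induction on time,
$$\begin{aligned}O_C(t)&\text{ is a function of }(Z_C,\sigma,X_C^{t-1}),\\X_C(t)&\text{ is a function of }(E_C,\sigma,O_C^{t-1}).\end{aligned}\tag{7}$$
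The quantity to be tracked is
$$\alpha(C)=H(O_C\mid E_C,\sigma)\le Rk.$$
It measures the part of the cluster's output that is caused by the attack inside the cluster.

Fix $(E_C,\sigma,O_C^{t-1})$. By (7), this fixes $X_C^{t-1}$. Then $Z_C$ is uniform on the values that reproduce $O_C^{t-1}$ from these inputs, and this set depends only on $(O_C^{t-1},X_C^{t-1},\sigma)$. Therefore
$$\alpha(C)=\sum_tH\big(O_C(t)\mid O_C^{t-1},X_C^{t-1},\sigma\big).\tag{8}$$

Now let $C$ have positive level, and put $\xi_C=(\xi_{C,j})_j$. Write $Y$ for the outputs of all its children, and $Y_\Gamma$ for those of a set $\Gamma$ of children. Fixing $(Y^{t-1},E_C,\xi_C,\sigma)$ fixes the past inputs of every child $C'$. Consistency with $Y^{t-1}$ then constrains each $Z_{C'}$ separately, so these variables remain independent. With (8), this gives
$$\sum_tH\big(Y_\Gamma(t)\mid Y^{t-1},E_C,\xi_C,\sigma\big)=\sum_{C'\in\Gamma}\alpha(C').\tag{9}$$

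The next lemma says that the children cannot supply the hub $g_j$ with $W$ without revealing information about the pattern. Its proof is in the Appendix.

**Lemma 6.** For every cluster $C$ of positive level and every $j$,
$$I(\xi_{C,j};Y\mid E_C,\sigma)\ge\frac{hk}{2R\ell}-o(k).$$

### C. Result on the necessary data rate

**Theorem 3.** Let $h>0$ and let $\mathcal G$ be complete. Suppose that a protocol with data rate $R$, possibly randomized, achieves leader-follower or leaderless consensus under every attack in which all $\mathcal G(k)$ are connected. Then
$$\log N\le C_hR^3\log^2(2R),$$
where $C_h$ depends only on $h$. In particular, for fixed $A$,
$$R=\Omega\bigg(\frac{(\log N)^{1/3}}{(\log\log N)^{2/3}}\bigg).$$

*Proof.* Let $C$ have positive level, and let $\sigma'$ be $\sigma$ with the single entry $\sigma_C(t)$ removed. The packets of step $t$ are chosen before $\mathcal G(t)$ is seen, so $\sigma_C(t)$ is independent of $(Y^t,E_C,\sigma')$. Also, $O_C^{t-1}$ is a function of $(Y^{t-1},\sigma)$. Summing over the children $C'$, we obtain
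$$\begin{aligned}H\big(O_C(t)\mid O_C^{t-1},E_C,\sigma\big)&\ge H\big(O_C(t)\mid Y^{t-1},E_C,\sigma\big)\\&=\frac1b\sum_{C'}H\big(O_{C'}(t)\mid Y^{t-1},E_C,\sigma'\big)\\&\ge\frac1bH\big(Y(t)\mid Y^{t-1},E_C,\sigma\big).\end{aligned}$$

Sum over $t$ and apply (9) to the set of all children:
$$b\,\alpha(C)\ge H(Y\mid E_C,\sigma)=I(\xi_C;Y\mid E_C,\sigma)+\sum_{C'}\alpha(C').$$
The $m$ patterns of $C$ are independent given $(E_C,\sigma)$. The mutual information is therefore at least the sum of the $m$ quantities in Lemma 6, and
$$\alpha(C)\ge\frac1b\sum_{C'}\alpha(C')+\frac{hk}{2R\ell(m+1)}-o(k).$$

Iterate over the $d^*$ levels, use $0\le\alpha\le Rk$, and let $k\to\infty$. This yields
$$d^*\le\frac{2R^2\ell(m+1)}h.\tag{10}$$
For fixed $h$, we have $m=O(R)$, while $\ell$ and $\log(2b)$ are $O(\log(2R))$. The claim follows from $\log(N-1)<(d^*+1)\log(2b)$. ∎

**Remark 3.** The first display of the proof is a causal form of the sampling inequality behind the converse for priority encoding transmission [18]. There the layers of information are prescribed messages. Here there is only one message, and Lemma 6 forces the protocol to create the layers itself. The argument uses that each agent sends a single packet before it knows its current neighbors. It does not apply if every link has its own encoder.

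## VI. Numerical example

The agents simulated in [1] have the unstable eigenvalues $1.1052$ and $1.0933$, so $h\approx0.273$. Without outages, a one-bit packet carries more than three times this entropy across every cut at every step.

For $R=1$, the parameters of Section V are $m=334$ and $\ell=144$. Inequality (10) then excludes consensus once the hierarchy has more than about $3.6\times10^5$ levels. Any other fixed rate, including the 14 bits used in [1], is likewise excluded for sufficiently large $N$.

Such networks are far larger than any practical one. The constants in Theorems 1 and 2 are also large, and the delay introduced by Lemma 3 is doubly exponential in a power of $N$. The theorems describe how the data rate scales. They are not tuning rules for small networks.

## VII. Conclusions

For fixed exponentially unstable agents facing an oblivious jammer of bidirectional links, the worst-case data rate of randomized consensus protocols lies between two powers of $\log N$. No rate independent of the network size is sufficient, even when the network stays connected. On the other hand, polylogarithmic packets suffice on every graph whenever $1/T+\Delta/\tau_D<1$.

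The exact exponents remain open. For leader-follower consensus the exponent lies between $1/3$ and $3$. We also do not know whether polylogarithmic rates are possible with deterministic protocols, against adaptive attackers, or with polynomial delay.

## Appendix

### A. Proof of Lemma 3

We use the fact that the empirical distribution of an arbitrary sequence changes little at a randomly chosen time scale. This idea comes from Drucker's work on prediction [19].

Let $P=MN+2$, let $g$ be the number of graphs on $\mathcal V$, and let $Q=64gP^3$. Time is divided into epochs of fixed length. The main part of an epoch has $L_0P^Q$ steps, where $L_0$ is a sufficiently large integer.

*a) Sessions.* Before the main part, agent 1 draws $j$ uniformly from $\{0,\dots,Q-1\}$ and sets $L=L_0P^j$. It also draws independent uniform shifts $s_0,\dots,s_{MN-1}$ modulo $L$. The main part is cut into *phases* of $L$ steps, and these are grouped into *blocks* of $P$ phases, numbered from 0.

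In phase 0 of a block, each agent records how often each neighbor set occurs. In phase 1 these counts are flooded. This takes at most $DN2^N\lceil\log(L+1)\rceil$ steps, which is at most $L$ when $L_0$ is large.

The remaining phases carry $NL$ *sessions*, indexed by $(o,e)\in\mathbb Z_L\times\mathbb Z_N$. For $u=0,\dots,MN-1$, session $(o,e)$ uses step $o+s_u\bmod L$ of phase $u+2$, and its sender at that step is agent $1+((u+e)\bmod N)$. Thus $N$ consecutive values of $u$ form one cycle, and each agent sends exactly one packet per step.

Each agent adds a fresh coin to every packet. Because links are bidirectional, a sender sees the coins of its receivers. Every session runs the routine, using the neighbor-set laws measured in phase 0.

An epoch has $n_s=NL_0P^{Q-1}$ sessions. The first $n_s$ unfinished items are assigned to them by a uniformly random cyclic shift, also drawn by agent 1. Flooding all the random choices takes at most $n_s$ steps when $L_0$ is large. After the main part, the alarms are flooded in $n_sD$ steps, and the items without an alarm are declared complete. The main part has at most $n_s(M+1)$ steps, so an epoch has at most $4Mn_s$.

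*b) Success probability.* For a given item, let $\mu_0,\dots,\mu_{P-1}$ be the empirical distributions of the graph in the phases of its block, and let $\bar\mu$ be their mean. Given $j$ and the session, the graphs that the item meets are independent, with laws $\mu_2,\dots,\mu_{P-1}$.

Pick a uniformly random step of the main part. Let $V_l$ be the empirical distribution on the aligned interval of length $L_0P^l$ that contains it. Then
$$\mathbb E\|V_l-V_{l+1}\|_2^2=\mathbb E\|V_l\|_2^2-\mathbb E\|V_{l+1}\|_2^2,$$
and these terms sum to at most 1. Since $j$ and the block are uniform, it follows that $\mathbb E\sum_u\|\mu_u-\bar\mu\|_2^2\le P/Q$. Hence
$$\mathbb E\sum_u\|\mu_u-\mu_0\|_1\le2P\sqrt{gP/Q}=\frac14.$$

By Lemma 1, $\mu_0$ gives probability at least $p$ to connected graphs when $L_0$ is large. The session can therefore be coupled with the model of Section III-B for $\mu=\mu_0$, except with probability at most $1/4$. So each attempted item is completed with probability at least $1/2$, conditionally on all earlier epochs.

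*c) Throughput.* By the strong law for bounded martingale differences, at least $tn_s/2-o(t)$ items are complete after $t$ epochs, almost surely. The attempted items form an initial segment, and each is attempted in every epoch until it is complete.

The probability that some item attempted in epoch $t$ is still unfinished $\lceil2\log t\rceil$ epochs later is at most $n_st^{-2}$. By the Borel–Cantelli lemma, the completed initial segment also has length at least $tn_s/2-o(t)$. The throughput is thus at least $q/(8M)$. ∎

### B. Proof of Lemma 4

*a) A deterministic statement.* Consider a loopless directed multigraph on at most $N$ vertices. Suppose that every out-degree is at least $3r\log(2N)$, and that each ordered pair is joined by at most $2r$ arcs. We show that some two vertices are joined by $r$ arc-disjoint paths in each direction. A one-directional statement of this kind is due to Mader [20].

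Choose a minimal nonempty set $S$ in which every vertex has at least $3r\log(2|S|)$ arcs into $S$. Then $|S|\ge2$, and we work inside $S$. Minimality gives the following property.

$(*)$ Every nonempty $U\subset S$ with $|U|\le|S|/2$ contains a vertex with more than $3r$ arcs into $S\setminus U$.

Call a nonempty proper subset of $S$ *weak* if fewer than $r$ arcs enter it from the rest of $S$. Applying $(*)$ to its complement shows that a weak set has fewer than $|S|/2$ vertices.

Suppose that the weak sets cover $S\setminus\{y\}$ for some $y\in S$. Take a minimal such cover $W_1,\dots,W_t$, and put
$$U_a=W_a\setminus\bigcup_{a'\ne a}W_{a'}.$$
These sets are nonempty and disjoint. By $(*)$ and the bound on parallel arcs, more than $r$ arcs go from $U_a$ to $S\setminus(U_a\cup\{y\})$. Each of these arcs enters some $W_{a'}$ with $a'\ne a$. Thus more than $tr$ arcs enter the $t$ weak sets, which is a contradiction.

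Hence at least two vertices of $S$ lie in no weak set. Menger's theorem gives the required paths between them.

*b) Two parts of a partition.* Fix a partition of $\mathcal V$ into at least two parts, and contract each part in $\vec G_{K_0}$. We claim that there are two parts $X\ne X'$ such that a path from $X$ to $X'$ and a path from $X'$ to $X$ each exist with probability at least $1/2$.

Let $w_{XX'}$ be the probability under $\mu$ of an edge between $X$ and $X'$. Suppose first that $w_{XX'}\ge r/K_0$ for some pair. The probability that there is no arc from $X$ to $X'$ is
$$\prod_{i\in X}\big(1-\mu(i\text{ has a neighbor in }X')\big)^{K_0}\le e^{-K_0w_{XX'}}\le e^{-r}.$$
The same bound holds in the opposite direction, because the graphs are undirected.

Now suppose that $w_{XX'}<r/K_0$ for all pairs. For each connected graph $G$ and each part $X$, fix one edge of $G$ leaving $X$. When a vertex $i\in X$ samples $G$, retain the arc along this edge if $i$ is its endpoint in $X$. Discard all other arcs. Each sample now contributes at most one arc.

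The out-degree of a part is a sum of independent indicators with mean at least $pK_0\ge6r\log(2N)$. The number of arcs from one given part to another is such a sum with mean below $r$. By Chernoff's bounds, each of the at most $N^2$ conditions in a) fails with probability at most $e^{-r/3}\le(2N)^{-2}$. So they all hold with probability at least $3/4$.

Consequently, some fixed pair $X,X'$ has $r$ arc-disjoint paths in each direction with probability at least $N^{-2}$. Arc-disjoint paths use disjoint sets of samples.

We now use the van den Berg–Kesten–Reimer inequality [21]. On a finite product probability space, it bounds by $\Pr(\mathcal E)^r$ the probability that $r$ pairwise disjoint sets of coordinates each force an event $\mathcal E$. Each of our two paths therefore exists with probability at least $N^{-2/r}\ge1/2$.

*c) Contraction.* Start from the partition into single vertices, and repeatedly merge the two parts supplied by b). This sequence of $N-1$ mergers depends only on $\mu$.

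The digraph $\vec G_{JK_0}$ is a union of $J$ independent copies of $\vec G_{K_0}$. Hence all $2(N-1)$ paths required by the mergers exist, except with probability at most $2N2^{-J}$.

On that event, every part lies within one strong component. This follows by induction: if it holds before a merger, the two paths in the contracted digraph lift to paths in $\vec G_{JK_0}$. The last part is $\mathcal V$. ∎

### C. Proof of Lemma 6

Write $\xi=\xi_{C,j}$, and let $\xi_s$ be its value in block $s$. Put $\Gamma=\{C_{j,1},\dots,C_{j,m}\}$ and $\Theta=(E_C,\sigma,Y)$. Since $\xi$ is independent of $(E_C,\sigma)$, the quantity to be bounded is $I(\xi;\Theta)$.

The idea is to give each child in $\Gamma$ a substitute pattern, in such a way that these children hear nearly the same blocks. The sequential coupling used for this is in the spirit of Marton [22].

*a) Information needed by the hub.* The state of the hub $g_j$ at step $k$ is a function of $(Y_\Gamma,\sigma)$. With probability $1-o(1)$, it is within distance 1 of $A^kz$, where $z=W$ or $z=W/N$. For any fixed state, the values of $W$ with this property have probability $O(2^{-hk})$, by comparing volumes. Data processing for relative entropy gives
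$$I(W;Y_\Gamma\mid\sigma)\ge hk-o(k).\tag{11}$$

*b) Substitute patterns.* Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of everything else. For each $a$, generate a sequence $\xi^{(a)}$ block by block from the conditional law of $\xi$ given $\Theta$. In block $s$, use inverse transform sampling with $U_s$, listing the value $a$ first. Then $(\Theta,\xi^{(a)})$ has the same law as $(\Theta,\xi)$.

Let
$$S_a=\{s:\xi_s^{(a)}=a\},\qquad q_{s,a}=\Pr\big(\xi_s^{(a)}=a\mid\Theta,\xi_1^{(a)},\dots,\xi_{s-1}^{(a)}\big).$$
Block $s$ belongs to $\bigcup_aS_a$ exactly when $U_s<\max_aq_{s,a}$. For all $x\ge0$,
$$(x-2/m)_+\le x\ln(mx)-x+1/m.$$
Substitute $x=q_{s,a}$, take expectations, and sum over $s$ and $a$. By the equality of laws and the chain rule, the right side becomes $(\ln2)I(\xi;\Theta)$. Therefore
$$\mathbb E\Big|\bigcup_aS_a\Big|\le\frac{2k}{m\ell}+I(\xi;\Theta).\tag{12}$$

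*c) Substitute inputs.* At step $t$, the child $C'=C_{j,a}$ receives the following:

- the packet of $g_j$, which is a function of $(Y_\Gamma^{t-1},\sigma)$;
- the output of $C_{j,0}$, if the current value of $\xi$ is $a$;
- the external input $X_C(t)$, if $\sigma_C(t)=C'$.

By (7), $X_{C'}$ is thus a function of $(\Theta,\xi)$. Let $\tilde X_{C'}$ be the same function of $(\Theta,\xi^{(a)})$. The laws agree, so (8) for $C'$ remains true with $\tilde X_{C'}$ in place of $X_{C'}$.

Let $\Phi$ consist of three parts: the sets $S_a$; the outputs of $C_{j,0}$ in the blocks of $\bigcup_aS_a$; and the values $X_C(t)$ at the steps with $\sigma_C(t)\in\Gamma$. Every $\tilde X_{C'}^{t-1}$ is a function of $(\Phi,\sigma,Y_\Gamma^{t-1})$. The chain rule gives
$$H(Y_\Gamma\mid\sigma)\le H(\Phi\mid\sigma)+\sum_{C'\in\Gamma}\alpha(C').$$
On the other hand, (9) implies $H(Y_\Gamma\mid W,\sigma)\ge\sum_{C'\in\Gamma}\alpha(C')$. Subtracting, we obtain
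$$I(W;Y_\Gamma\mid\sigma)\le H(\Phi\mid\sigma).\tag{13}$$

*d) Entropy of $\Phi$.* Each block belongs to $S_a$ with probability $1/m$. So the sets $S_a$ have total entropy at most $(k/\ell)\log(em)$. Given these sets, the second part of $\Phi$ has entropy at most $2Rk/m+R\ell I(\xi;\Theta)$, by (12).

For the third part, consider the clusters that contain $C$, including $C$ itself, and have the same port as $C$ at step $t$. Each contributes at most two packets to $X_C(t)$, and their senders are determined by $\sigma$ and one pattern value. This accounts for at most $2R+\log m$ bits per cluster.

The ancestor $d$ levels above $C$ has the same port with probability $b^{-d}$, independently of $\sigma_C(t)$. Moreover, $\sigma_C(t)\in\Gamma$ has probability less than $1/m$. The third part therefore has entropy at most $2k(2R+\log m)/m$ given $\sigma$.

Combining these bounds with (11), (13) and (6), we find
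$$hk-o(k)\le k\Big(\frac{\log(em)}\ell+\frac{6R+2\log m}m\Big)+R\ell\,I(\xi;\Theta)\le\frac{hk}2+R\ell\,I(\xi;\Theta).$$
This proves the lemma. ∎

## References

[1] S. Feng and H. Ishii, "Dynamic quantized consensus of general linear multi-agent systems under Denial-of-Service attacks," arXiv:2004.13815, 2020.

[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under Denial-of-Service," *IEEE Trans. Autom. Control*, 2015.

[4] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Networked control under DoS attacks: Tradeoffs between resilience and data rate," *IEEE Trans. Autom. Control*, 2021.

[5] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

[6] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, 2011.

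[7] S. Feng, M. Ran, H. Ishii, and S. Xu, "Dynamic quantized consensus under DoS attacks: Towards a tight zooming-out factor," arXiv:2306.00279, 2023.

[8] M. Ran, S. Feng, J. Li, and L. Xie, "Quantized consensus under data-rate constraints and DoS attacks: A zooming-in and holding approach," *IEEE Trans. Autom. Control*, pp. 5397–5412, 2023.

[9] Z. Feng, G. Hu, and G. Wen, "Distributed consensus tracking for multi-agent systems under two types of attacks," *Int. J. Robust Nonlinear Control*, 2016.

[10] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," arXiv:1603.02563, 2016.

[11] N. Lin and Q. Ling, "Event-triggered quantized consensus of linear multiagent systems under asynchronous Denial-of-Service attacks," *IEEE Trans. Autom. Control*, pp. 697–704, 2025.

[12] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. STOC*, 2010.

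[13] B. Haeupler, "Analyzing network coding gossip made easy," arXiv:1010.0558, 2010.

[14] A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros, "Capacity of wireless erasure networks," *IEEE Trans. Inf. Theory*, 2006.

[15] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," in *Proc. PODC*, 2011.

[16] B. Haeupler and F. Kuhn, "Lower bounds on information dissemination in dynamic networks," arXiv:1208.6051, 2012.

[17] J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman, "Information spreading in dynamic networks under oblivious adversaries," in *Proc. DISC*, 2016.

[18] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[19] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[20] W. Mader, "Minimal $n$-fach zusammenhängende Digraphen," *J. Combin. Theory Ser. B*, 1985.

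[21] D. Reimer, "Proof of the van den Berg–Kesten conjecture," *Combin. Probab. Comput.*, 2000.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.
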